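# Local Verification with Perfect Completeness: A Dichotomy for Exponential Proof Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In Li's model of target-dependent local verification, a proof of length $P$ supports local tests of claims about a uniform target $M\in\{0,1\}^K$, and $S$ records which tests are used. Li proves $P=2^{\Omega(K)}$ for binary one-query tests with soundness error below $1/2$, provided that $I(M;S)\le\gamma K$ for a fixed $\gamma<1$. We determine which test predicates force this exponential bound.

Fix a finite alphabet and a finite set $\Gamma$ of predicates that includes equality and the constants. Assume perfect completeness, a constant robustness radius, and a constant probability of rejecting a wrong claim. If $\Gamma$ has a majority polymorphism, then, however small these constants are,
$$H(M\mid S)=O(\log P\cdot\log K),$$
and $I(M;S)\le\gamma K$ forces $P=2^{\Omega(K)}$. If it has none, then for suitable constants
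$$P\le\exp\exp O\big(\sqrt{\log K\log\log K}\big)$$
is attainable with $I(M;S)=0$.

More generally, if the least arity of a near-unanimity polymorphism is $k+1$, verification is polynomially equivalent to $k$-query smooth decoding with zero error. If $\Gamma$ simulates linear equations, polynomial length suffices. For unrestricted predicates and $I(M;S)\le\gamma K$, one query is impossible for large $K$, two binary queries need exponential length, and every other combination of alphabet size and query count permits polynomial length for suitable constants.

## 1. Introduction

### 1.1 The predicate checked by a local test

Li [23] studies how proof length trades against the information that the choice of tests reveals about the target. For nonadaptive $q$-query tests that reject a wrong claim with probability $\sigma$, the condition $I(M;S)\le\gamma K$ gives $P\ge K^{1+1/\lceil(2q+1)/\sigma\rceil}$ up to logarithmic factors. This exponent tends to $1$ with $\sigma$. The only exponential bound in [23] concerns a single binary query and needs $\sigma>1/2$.

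In this model the verifier is handed a claim and only accepts or rejects. Each branch is therefore a weighted instance of a constraint satisfaction problem, which the honest proof of a true claim satisfies completely. Since any constant $\sigma>0$ is allowed, one predicate can be replaced by a gadget built from others. We show that the gadgets available to a set of predicates decide whether exponential length is necessary.

### 1.2 Main results

Throughout, the alphabet and the finite predicate set $\Gamma$ are fixed, $\Gamma$ includes equality and the constants, and completeness is perfect. Lower bounds hold for all constant radii $\rho>0$ and rejection probabilities $\sigma>0$. Constructions hold for some such constants.

Theorem 6.1 is the dichotomy: a linear amount of residual entropy requires exponential proof length exactly when $\Gamma$ has a majority polymorphism. In that case, at polynomial proof length, the residual entropy is $O(\log^2K)$. The general bound of [23, Theorem 5.1] allows $K^{\Omega(1)}$ already at near-linear length.

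The lower bound comes from Theorem 3.3. A near-unanimity polymorphism of arity $k+1$ turns the proofs in a shattered fiber into a $k$-query smooth code, with no relaxation of decoding. Theorem 6.2 gives a converse, and so matches these predicate sets with the query hierarchy of zero-error smooth codes. It also treats semilattice polymorphisms and linear equations, which completes the classification over the binary alphabet.

Corollary 6.3 applies to unrestricted, possibly adaptive tests. The exponential bound holds for two binary queries and every $\sigma>0$. For small constants $\rho$ and $\sigma$, it fails with a third query or a third symbol. One-query verifiers with $I(M;S)\le\gamma K$ do not exist for large $K$.

### 1.3 Relation to prior work

We take the model and the passage from entropy to shattered fibers from [23]. That paper then invokes lower bounds for relaxed locally decodable codes (RLDCs). The general bounds of Goldberg, Gur, and Saraogi [16, 17] are polynomial. This is unavoidable, by the constructions of Ben-Sasson et al. [5] and of Gur, Minzer, Weissenberg, and Zheng [19].

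The closest exponential bounds are those of Block et al. [7], for binary two-query RLDCs with perfect completeness and success probability above $1/2$, and of Grigorescu, Kumar, Manohar, and Mon [18], for linear two-query RLDCs. Over a fixed alphabet, both kinds of decoder give tests with a majority polymorphism. Reductions from relaxed to ordinary local decoding appear in [18] and in Cheng, Li, and Mao [11]. They require soundness error exponentially small in $q$. Our reduction allows any constant error below one and restricts the predicate instead.

Polymorphisms also classify robust satisfiability [3, 12] and the testing of assignments [10]. Our thresholded propagation is in the spirit of robust algorithms for Horn and width-one problems [12, 26]. Lemma 3.1 adapts the absorption method of Barto, Kozik, and Willard [4] and uses their theorem on constant tuples. Section 5 follows the classical composition of Reed–Muller and Hadamard codes [1]; a related composition appears in [18]. In characteristic two, its conclusion also follows from [5].

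The contributions here are the extraction of a smooth code at arbitrary constant soundness and the resulting classification. We know of no earlier classification of verification or relaxed-decoding length by polymorphisms.

### 1.4 Organization

Section 2 fixes the model and states the results we quote. Section 3 proves the extraction theorem. Sections 4 and 5 contain the constructions, and Section 6 assembles the classification. Section 7 discusses its limits.

## 2. Model, coding input, and algebraic input

Logarithms are base two, $d_{\mathrm H}$ is unnormalized Hamming distance, and $K,P\ge2$. For a set $\mathcal X$ of words, $\mathcal X|_J$ is its projection to the positions in $J$.

### 2.1 Verification with a fixed constraint language

Let $|\Sigma|=A\ge2$. A *language* $\Gamma$ is a finite set of relations on $\Sigma$ that contains equality and every singleton $\{a\}$. We omit these standard relations when naming a language. A *constraint* asserts $(z_{j_1},\dots,z_{j_r})\in R$ for some $R\in\Gamma$, where positions may repeat.

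A *$\Gamma$-verifier* has a proof map $\Pi:\{0,1\}^K\to\Sigma^P$, a discrete profile $S$ jointly distributed with $M$, and branches $V^s_{i,b}$ for the claims "$M_i=b$". Each branch samples a constraint and accepts if it holds. For every $(m,s)\in\operatorname{supp}(M,S)$ and every $i$, we require
$$\Pr[V^s_{i,m_i}\text{ accepts }\Pi(m)]=1, \tag{2.1}$$
$$d_{\mathrm H}(z,\Pi(m))\le\rho P\ \Longrightarrow\ \Pr[V^s_{i,1-m_i}\text{ rejects }z]\ge\sigma. \tag{2.2}$$
These are the conditions of [23], with $\beta=1-\sigma$. Every constant-query verifier over a fixed alphabet is a $\Gamma$-verifier for some $\Gamma$, because a decision tree of bounded depth involves boundedly many positions.

Let $F_s=\{m:\Pr[M=m,S=s]>0\}$ and $D_{\rm fib}=\max_s\operatorname{VCdim}(F_s)$. By [23, Theorem 3.1 and Corollary 3.2],
$$H(M\mid S)\le D_{\rm fib}\log(eK), \tag{2.3}$$
and, for uniform $M$ and fixed $\gamma<1$,
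$$I(M;S)\le\gamma K\ \Longrightarrow\ D_{\rm fib}=\Omega(K). \tag{2.4}$$

A *$\Gamma$-code* of dimension $d$ is a map $C:\{0,1\}^d\to\Sigma^P$ with target-independent branches satisfying (2.1)–(2.2) for all messages. A fiber that shatters $d$ coordinates gives such a code with the same $P,\rho,\sigma$: choose one target for each pattern on those coordinates. Conversely, a $\Gamma$-code with $d\le K$ gives a verifier with $H(M\mid S)=d$ for uniform $M$. Encode the first $d$ bits and let $S$ reveal the rest. (To reject a revealed false claim, check a uniformly random constant at position $1$. This keeps the rejection probability at least $\min\{\sigma,1/2\}$.)

### 2.2 Zero-error smooth codes

Let $E:\{0,1\}^d\to\Lambda^N$. A pattern $a\in\Lambda^J$ *refutes* $(i,b)$ if $a\ne E(x)|_J$ for every $x$ with $x_i=b$.

We call $E$ a *$(k,\eta)$ zero-error smooth code* if every $(i,b)$ has a distribution on sets $J\subseteq[N]$ of size at most $k$ such that:

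- $\Pr[j\in J]\le1/(\eta N)$ for each position $j$;
- if $x_i\ne b$, then $E(x)|_J$ refutes $(i,b)$ with probability at least $\eta$.

Efremenko [13] constructs codes over a fixed finite field with
$$N\le\exp\exp O\big(\sqrt{\log d\log\log d}\big). \tag{2.5}$$
Their decoder makes three nonadaptive, individually uniform queries and never errs on a codeword. They are therefore $(3,1/3)$ zero-error smooth codes.

**Lemma 2.1 (Known length bounds).** *For fixed $k,\eta,\Lambda$, a $(k,\eta)$ zero-error smooth code has $d=O(1)$ if $k=1$, has $d=O(\log N)$ if $k=2$, and has $d=O(N^{1-2/k}\operatorname{polylog}N)$ if $k\ge3$.*

*Proof.* Let $\widehat E(x)$ be the binary word of length $|\Lambda|N$ whose bit $(j,a)$ indicates that $E(x)_j=a$. To decode $x_i$, choose a uniform $b$, sample $J$ for $(i,b)$, choose a uniform $a\in\Lambda^J$, and read the bits $(j,a_j)$. If they are all $1$ and $a$ refutes $(i,b)$, output $1-b$. Otherwise output a random bit.

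On a codeword this is correct with probability at least $1/2+\eta|\Lambda|^{-k}/4$. Each bit is read with probability at most $1/(\eta|\Lambda|N)$, so corrupting a fraction $\delta$ costs at most $\delta/\eta$. Thus $\widehat E$ is a binary $k$-query locally decodable code with constant radius and advantage. The stated bounds for such codes are due to Katz and Trevisan [21] for $k=1$, Kerenidis and de Wolf [22] for even $k$, and Janzer and Manohar [20] for odd $k\ge3$. ∎

### 2.3 Polymorphisms and simulation

A *polymorphism* of $\Gamma$ is an operation on $\Sigma$ under which every relation of $\Gamma$ is closed, with the operation applied coordinatewise. An operation of arity at least three is *near-unanimity* if it returns $a$ whenever all but at most one argument equals $a$. A *majority* operation is a ternary near-unanimity operation. A *semilattice* operation is binary, idempotent, commutative, and associative.

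Given an operation $f$ and an $f$-closed set $Y'$, write $Y\trianglelefteq Y'$ if $Y\subseteq Y'$ and $f$ returns an element of $Y$ whenever all its arguments lie in $Y'$ and at most one lies outside $Y$. We say that $Y$ *absorbs* $Y'$. We allow $Y=\emptyset$.

A relation is *pp-definable* from $\Gamma$ if it is defined by an existentially quantified conjunction of constraints. We say that $\Gamma$ *simulates* a language $\Delta$ on $\Lambda$ if there are maps $\iota:\Lambda\to\Sigma^h$ and $\pi:\Sigma^h\to\Lambda$ with $\pi\circ\iota=\mathrm{id}$ such that every $r$-ary $R\in\Delta$ has a pp-definable $\widetilde R\subseteq(\Sigma^h)^r$ with
$$\iota(R)\subseteq\widetilde R,\qquad\pi(\widetilde R)\subseteq R.$$
For languages with constants this is the usual notion of pp-construction. We use the languages $\mathrm{LIN}_p=\{x+y=z\}$ on $\mathbb F_p$, for $p$ prime, and $\mathrm{NAND}_k=\{\neg(x_1\wedge\dots\wedge x_k)\}$ on $\{0,1\}$.

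We quote five algebraic results.

**(A1)** [9, 15] A nonempty relation is pp-definable from $\Gamma$ if and only if it is closed under all polymorphisms of $\Gamma$.

**(A2)** [2] If $\mathcal X\subseteq\Sigma^n$ is closed under a near-unanimity operation of arity $k+1$ and $w\notin\mathcal X$, then $w|_J\notin\mathcal X|_J$ for some $J$ with $|J|\le k$.

**(A3)** [4] Let $f$ be an idempotent operation on a finite nonempty set $B$, and let $Y\trianglelefteq Y'\subseteq B^n$. If $Y$ projects onto $B$ in every coordinate and $Y'$ contains all constant tuples, then $Y$ contains a constant tuple.

**(A4)** [6] Let $k\ge3$. A *$k$-cube term* is a term of arity $2^k-1$ that identically sends the tuples of $\{\mathsf x,\mathsf y\}^k\setminus\{(\mathsf x,\dots,\mathsf x)\}$ to $(\mathsf x,\dots,\mathsf x)$ when applied coordinatewise. A variety with such a term is congruence modular. If it is also congruence distributive, it has a near-unanimity term of arity $k$.

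**(A5)** (See [3, 24].) Either $\Gamma$ simulates $\mathrm{LIN}_p$ for some prime $p$, or its polymorphism algebra generates a congruence meet-semidistributive variety. The second case consists of the languages of *bounded width*.

For a majority operation, (A3) has a short proof. Fix $a\in B$. If $y,y'\in Y$, then $f(y,y',(a,\dots,a))\in Y$ equals $a$ wherever $y$ or $y'$ does. Repeating this gives $(a,\dots,a)\in Y$.

## 3. Extracting a smooth code from a common-test fiber

A branch may concentrate its queries on a small set of positions, all of which the adversary can overwrite. We eliminate these positions by propagating the values found elsewhere for a bounded number of rounds. Either the propagation often reaches a contradiction, or it produces a nearby word that the branch rarely rejects.

Let $\mathcal X\subseteq\Sigma^P$ be nonempty and closed under an operation $f$. Write $\Sigma_j=\mathcal X|_{\{j\}}$. Given sets $B_l\subseteq\Sigma_l$, a set $e\subseteq[P]$, and $j\in e$, define
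$$N_{e\to j}(B)=\Big\{a_j: a\in\mathcal X|_e\cap\prod_{l\in e}B_l\Big\}\subseteq B_j.$$
The family $B$ is *arc consistent* on a collection $\mathcal E$ if $N_{e\to j}(B)=B_j$ whenever $j\in e\in\mathcal E$.

Suppose that $f$ is near-unanimity. Then $\Sigma_j$ and its singletons absorb $\Sigma_j$, and intersections of absorbing sets absorb. Moreover,
$$B_l\trianglelefteq\Sigma_l\text{ for all }l\in e\ \Longrightarrow\ N_{e\to j}(B)\trianglelefteq\Sigma_j. \tag{3.1}$$
To see this, lift the arguments in $N_{e\to j}(B)$ to tuples in $\mathcal X|_e\cap\prod_lB_l$, and lift the exceptional argument to any tuple in $\mathcal X|_e$. Applying $f$ gives a tuple in $\mathcal X|_e\cap\prod_lB_l$.

**Lemma 3.1 (Rounding an arc-consistent family).** *Let $(B_j)_{j\in U}$ be nonempty sets $B_j\subseteq\Sigma_j$ that are arc consistent on a collection $\mathcal E$ of subsets of $U$. Suppose that $f$ is a semilattice operation, or that $f$ is near-unanimity and $B_j\trianglelefteq\Sigma_j$ for all $j$. Then some $z\in\prod_jB_j$ satisfies $z|_e\in\mathcal X|_e$ for all $e\in\mathcal E$.*

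*Proof.* In the semilattice case, let $z_j$ be the meet of $B_j$. By arc consistency, $z|_e$ is the meet of all tuples in $\mathcal X|_e\cap\prod_lB_l$, so it lies in $\mathcal X|_e$.

In the near-unanimity case, we use induction on $\sum_j|B_j|$. If all the sets are singletons, there is nothing to prove. Otherwise choose $u$ with $|B_u|\ge2$. For $a\in B_u$, obtain $B^{a,0}$ from $B$ by replacing $B_u$ with $\{a\}$, and put
$$B^{a,t+1}_j=B_j^{a,t}\cap\bigcap_{e\in\mathcal E:\,j\in e}N_{e\to j}(B^{a,t}).$$
These sets are absorbing by (3.1). After $t_*=A|U|$ steps they are stable, and hence arc consistent. It suffices to find $a$ for which none of them is empty.

We unfold the recursion into trees. The tree $\mathcal T(j,0)$ is a single root labelled $j$. To form $\mathcal T(j,t+1)$, start with $\mathcal T(j,t)$. For each $e\in\mathcal E$ containing $j$, add fresh copies of $\mathcal T(l,t)$ for $l\in e\setminus\{j\}$, and impose the relation $\mathcal X|_e$ on their roots together with the original root.

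A *solution* gives each node labelled $l$ a value in $\Sigma_l$ and satisfies the imposed relations. By induction on $t$, the set $B_j^{a,t}$ consists of the root values of those solutions of $\mathcal T(j,t)$ that stay inside $B^{a,0}$.

Take the disjoint union of the trees $\mathcal T(j,t_*)$ over $j\in U$, and suppose it has $n$ nodes labelled $u$. Define two subsets of $B_u^n$ by recording the values at these nodes:

- $Y'$ comes from the solutions whose values at these nodes lie in $B_u$;
- $Y$ comes from the solutions that stay inside $B$ at every node.

The set $Y'$ is $f$-closed, and absorption at each node gives $Y\trianglelefteq Y'$. Arc consistency lets any value in $B_u$, at any node labelled $u$, be extended through the forest inside $B$. Thus $Y$ projects onto $B_u$ in each coordinate.

Finally, each $a\in B_u$ equals $y_u$ for some $y\in\mathcal X$. Assigning $y_l$ to every node labelled $l$ shows that $(a,\dots,a)\in Y'$. By (A3), $Y$ contains a constant tuple $(a,\dots,a)$. For this $a$, all the sets $B_j^{a,t_*}$ are nonempty. ∎

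**Proposition 3.2 (Refutation from a bounded sample).** *For all $A,q,\rho,\sigma$ there is a constant $c$ with the following property. Let $\mathcal X\subseteq\Sigma^P$ be nonempty and closed under a near-unanimity or semilattice operation. Let $\mu$ be a distribution on nonempty subsets of $[P]$ of size at most $q$. Then there is a random set $L\subseteq[P]$ with $|L|\le c$ and $\Pr[j\in L]\le c/P$ for all $j$, such that*
$$\Pr[w|_L\notin\mathcal X|_L]\ge1/c$$
*for every word $w$ satisfying*
$$d_{\mathrm H}(z,w)\le\rho P\ \Longrightarrow\ \Pr_{e\sim\mu}[z|_e\notin\mathcal X|_e]\ge\sigma. \tag{3.2}$$

*Proof.* Put $\mu_j=\Pr[j\in e]$, so that $\sum_j\mu_j\le q$. Positions with $\mu_j=0$ are never sampled or changed below, and we ignore them. Call $j$ *heavy* if $\mu_j>q/(\rho P)$, and *light* otherwise. At most $\rho P$ positions are heavy. Set
$$r=2^A,\qquad\theta=\frac{\sigma}{4qr},\qquad T=\Big\lceil\frac{4qA}{\sigma}\Big\rceil.$$

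*The sample.* Let $L(j,0)=\{j\}$. To sample $L(j,t+1)$, draw $e_1,\dots,e_r$ independently from $\mu$ conditioned on containing $j$. Then take the union of independent samples $L(l,t)$, one for each $h\le r$ and $l\in e_h$.

To sample $L$, draw $e\sim\mu$, take the union of independent samples $L(j,T)$ for $j\in e$, and discard the heavy positions. This distribution does not depend on $w$, and $|L|\le q(rq)^T$.

Let $\nu_t(l)$ be the expected number of occurrences of $l$ at depth $t$ of the recursion. We have $\nu_0(l)=\mu_l$. If $\nu_t(j)\le(rq)^t\mu_j$ for all $j$, then
$$\nu_{t+1}(l)=r\sum_j\nu_t(j)\Pr[l\in e\mid j\in e]\le r(rq)^t\sum_j\Pr[j,l\in e]\le(rq)^{t+1}\mu_l.$$
Only light positions are kept, so $\Pr[l\in L]\le q(rq)^T/(\rho P)$.

*Propagation.* Fix $w$ satisfying (3.2). Let $B^0_j=\Sigma_j$ for heavy $j$, and $B^0_j=\Sigma_j\cap\{w_j\}$ for light $j$. Call $X\subseteq\Sigma$ *popular* at $(j,t)$ if
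$$\Pr_{e\sim\mu}[N_{e\to j}(B^t)=X\mid j\in e]\ge\theta.$$
Some set is popular, since $\theta\le1/r$. Let $B_j^{t+1}$ be the intersection of the popular sets. Then $B_j^{t+1}\subseteq B_j^t$. In the near-unanimity case, all these sets are absorbing by (3.1).

The quantity $\sum_j\mu_j|B_j^t|$ starts at no more than $qA$ and never increases. Hence there is a $t<T$ such that the positions with $B_j^{t+1}\ne B_j^t$ have total weight at most $qA/T$. At every other position, each popular set equals $B_j^t$. Therefore
$$\Pr_{e\sim\mu}\big[N_{e\to j}(B^t)\ne B_j^t\text{ for some }j\in e\big]\le\frac{qA}{T}+qr\theta\le\frac\sigma2. \tag{3.3}$$

Let $Z=\{j:B_j^t=\emptyset\}$. Let $\mathcal E$ consist of the sets in the support of $\mu$ that are disjoint from $Z$ and fall outside the event in (3.3). Lemma 3.1 gives values $z_j\in B_j^t$, for $j\notin Z$, with $z|_e\in\mathcal X|_e$ for all $e\in\mathcal E$. Put $z_j=w_j$ on $Z$.

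The word $z$ differs from $w$ only at heavy positions. By (3.2), $\Pr[e\notin\mathcal E]\ge\sigma$. Together with (3.3), this gives
$$\Pr_{e\sim\mu}[e\cap Z\ne\emptyset]\ge\sigma/2. \tag{3.4}$$

*The sample detects empty sets.* Say that $L(j,t')$ *succeeds* if every $y\in\mathcal X$ that agrees with $w$ on the light positions of $L(j,t')$ has $y_j\in B_j^{t'}$. We claim that it succeeds with probability at least $p_{t'}$, where
$$p_0=1,\qquad p_{t'+1}=(\theta p_{t'}^q)^r.$$
The case $t'=0$ follows from the definition of $B^0$.

For the inductive step, list the popular sets at $(j,t')$ as $X_1,\dots,X_r$, repeating some if necessary. With probability at least $p_{t'+1}$, we have $N_{e_h\to j}(B^{t'})=X_h$ for every $h$, and all the recursive samples succeed. Any $y$ as above then has $y|_{e_h}\in\prod_{l\in e_h}B_l^{t'}$, and so $y_j\in X_h$ for all $h$. This proves the claim.

If $j\in Z$, then $B_j^T=\emptyset$. Success of $L(j,T)$ then means that no word of $\mathcal X$ agrees with $w$ on its light positions. By (3.4), $\Pr[w|_L\notin\mathcal X|_L]\ge\sigma p_T/2$. ∎

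**Theorem 3.3 (Smooth-code extraction).** *Fix $\Gamma$ and $\rho,\sigma>0$. If $\Gamma$ has a near-unanimity polymorphism of arity $k+1$, then every $\Gamma$-code with these parameters is a $(k,\eta)$ zero-error smooth code, for a constant $\eta>0$. If $\Gamma$ has a semilattice polymorphism, the same holds for some constant $k=k(\Gamma,\rho,\sigma)$.*

*Proof.* Let $C$ be the code and fix $(i,b)$. Let $\mathcal X$ be the set of words that satisfy every constraint sampled with positive probability by this branch. It is closed under the polymorphisms of $\Gamma$. By (2.1), it contains $C(x)$ whenever $x_i=b$.

Let $\mu$ be the distribution of the set $e$ of positions in the sampled constraint. If $z$ violates that constraint, then $z|_e\notin\mathcal X|_e$. Hence (2.2) gives (3.2) for every $w=C(x)$ with $x_i\ne b$.

Sample $L$ as in Proposition 3.2. A pattern outside $\mathcal X|_L$ refutes $(i,b)$, so $J=L$ handles the semilattice case. In the near-unanimity case, let $J$ be a uniform subset of $L$ of size $\min\{k,|L|\}$. By (A2), applied to $\mathcal X|_L$, we have $w|_J\notin\mathcal X|_J$ with probability at least $2^{-c}/c$. ∎

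## 4. Simulation between constraint languages

**Lemma 4.1 (Gadgets preserve polynomial length).** *Suppose that $\Gamma$ simulates $\Delta$. A $\Delta$-code of length $N$ with constant $\rho,\sigma$ gives a $\Gamma$-code of the same dimension and length $\operatorname{poly}(N)$, again with constant radius and rejection probability.*

*Proof.* Let $C$ be the $\Delta$-code. The new proof has three parts:

1. A master copy of $\iota(C(x))\in\Sigma^{hN}$.
2. For each of the $\operatorname{poly}(N)$ possible $\Delta$-constraints, private positions for the quantified variables in the definition of $\widetilde R$. They hold witnesses if $C(x)$ satisfies the constraint, and arbitrary symbols otherwise.
3. Replicas of the master copy. Their number $n$ is the least for which they fill at least half of the proof.

A branch samples the original constraint and a uniform replica. It lists the constraints defining $\widetilde R$ on the master copy and the private positions. It adds the equalities between master and replica on the blocks involved. It then checks one uniform member of this list, whose length is at most a constant $g$. Completeness is perfect because $\iota(R)\subseteq\widetilde R$.

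The total length is $P\le2nhN$. If at most $\rho P/(4h)$ symbols are corrupted, then at least half of the replicas have at most $\rho N$ corrupted symbols. For such a replica $y$, the word $\pi(y)$ is within distance $\rho N$ of $C(x)$. On a wrong claim it violates the sampled constraint with probability at least $\sigma$.

When it does, the corresponding blocks of $y$ lie outside $\widetilde R$, so some member of the list fails. The rejection probability is therefore at least $\sigma/(2g)$. ∎

**Lemma 4.2 (Languages without near-unanimity).** *If $k\ge3$ and $\Gamma$ has no near-unanimity polymorphism of arity $k$, then $\Gamma$ simulates $\mathrm{NAND}_k$ or some $\mathrm{LIN}_p$.*

*Proof.* Let $h=A^2$, and let $\mathsf x,\mathsf y\in\Sigma^h$ be the tables of the two projections $\Sigma^2\to\Sigma$. Let $\widetilde R$ be the closure of
$$\{\mathsf x,\mathsf y\}^k\setminus\{(\mathsf x,\dots,\mathsf x)\}$$
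under the polymorphisms of $\Gamma$. It is pp-definable by (A1).

Suppose that $(\mathsf x,\dots,\mathsf x)\notin\widetilde R$. Put $\iota(1)=\mathsf x$ and $\iota(0)=\mathsf y$, and let $\pi(u)=1$ exactly when $u=\mathsf x$. These maps simulate the NAND relation by $\widetilde R$. Equality and constants are simulated by equality and constants on blocks.

Otherwise some polymorphism is a $k$-cube term, and the generated variety is congruence modular by (A4). If $\Gamma$ simulated no $\mathrm{LIN}_p$, the variety would also be congruence meet-semidistributive by (A5). A modular meet-semidistributive lattice contains neither the pentagon nor the diamond, so it is distributive. Then (A4) would give a near-unanimity polymorphism of arity $k$, a contradiction. ∎

**Lemma 4.3 (From smooth codes to clauses).** *For fixed $k,\eta,\Lambda$, a $(k,\eta)$ zero-error smooth code of length $N$ gives a $\mathrm{NAND}_k$-code of the same dimension and length $|\Lambda|N$, with constant radius and rejection probability.*

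*Proof.* Use $\widehat E$ from Lemma 2.1. For the claim $(i,b)$, sample $J$ and a uniform $a\in\Lambda^J$. If $a$ refutes $(i,b)$, check that the bits $(j,a_j)$ are not all $1$, repeating a position if $|J|<k$. Otherwise check the trivial equality $z_1=z_1$.

True claims are always accepted on codewords. A wrong claim is rejected with probability at least $\eta|\Lambda|^{-k}-\rho/\eta$ at relative distance at most $\rho$. Take $\rho=\eta^2|\Lambda|^{-k}/2$. ∎

## 5. Linear equations and polynomial proof length

Lemma 4.2 can produce any prime $p$, so we need a construction whose checks are linear in that characteristic. We use the Blum–Luby–Rubinfeld theorem [8] in the following form. If a map $\phi$ between finite abelian groups violates $\phi(y)+\phi(y')=\phi(y+y')$ on a fraction $\varepsilon$ of pairs, then it is within relative distance $6\varepsilon$ of a homomorphism.

**Lemma 5.1 (Testing two arguments).** *Let $G$ be a finite abelian group and $g:G\times G\to\mathbb F_p$. Suppose that, in each argument, the additivity test at uniform points fails with probability at most $\varepsilon$. Then $g$ is within relative distance $234\varepsilon$ of a bi-additive map.*

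*Proof.* Let $\phi(y)\in\operatorname{Hom}(G,\mathbb F_p)$ be nearest to $g(y,\cdot)$. The map $(y,y')\mapsto\phi(y)(y')$ is within $6\varepsilon$ of $g$, so it fails the test in its first argument with probability at most $19\varepsilon$.

A nonzero homomorphism is nonzero on at least half of $G$. Hence $\phi$ itself fails additivity with probability at most $38\varepsilon$, and is within $228\varepsilon$ of a homomorphism. ∎

**Theorem 5.2 (Polynomial length in every characteristic).** *If $\Gamma$ simulates $\mathrm{LIN}_p$ for some prime $p$, there are $\Gamma$-codes of every dimension $d$ and length $\operatorname{poly}(d)$, with constant radius and rejection probability.*

*Proof.* Every system of linear equations over $\mathbb F_p$ is pp-definable from $\mathrm{LIN}_p$. By two applications of Lemma 4.1, it suffices to build a code whose branches check such a system on a bounded number of positions. We may assume that $d$ is large.

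*Encoding.* Put
$$s=\lceil\sqrt{\log d}\rceil,\qquad n=\lceil\log d/\log s\rceil,\qquad\ell=\lceil\sqrt{sn}\rceil=O(\log^{3/4}d).$$
Let $\mathbb F$ be the smallest extension of $\mathbb F_p$ with $|\mathbb F|>2\ell^2$, and let $\operatorname{Tr}$ be its trace to $\mathbb F_p$.

Choose distinct points $\xi_1,\dots,\xi_d$ in a grid of side $s$ in $\mathbb F^n$. For a message $x$, interpolate a polynomial $\Phi$ of total degree less than $sn\le\ell^2$ with $\Phi(\xi_i)=x_i$.

Write $a(t)=(t^j)_{0\le j<\ell}$ and $a'(t)=(t^{\ell j})_{0\le j<\ell}$. For each $i$ and $u\in\mathbb F^n$, there is a matrix $Q_{i,u}\in\mathbb F^{\ell\times\ell}$ such that, as polynomials in $t$,
$$\Phi(\xi_i+tu)=a(t)^{\mathsf T}Q_{i,u}\,a'(t).$$
The proof contains all the tables
$$g_{i,u}(y,y')=\operatorname{Tr}(y^{\mathsf T}Q_{i,u}\,y'),\qquad y,y'\in\mathbb F^\ell.$$
It also contains just enough copies of the table $W(\xi,\lambda)=\operatorname{Tr}(\lambda\Phi(\xi))$, indexed by $\mathbb F^n\times\mathbb F$, to fill at least half of its length. The total length is $O(d|\mathbb F|^{n+2\ell})=\operatorname{poly}(d)$.

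*The branch.* For the claim $(i,b)$, choose a uniform $u$, and let $g$ be the received table for $(i,u)$. Define the self-corrected value
$$\tilde g(y,y')=g(y+v,y'+v')-g(y+v,v')-g(v,y'+v')+g(v,v'),$$
with fresh uniform $v,v'$ at each use. Choose uniform $y,y'\in\mathbb F^\ell$, $\lambda\in\mathbb F$, and $t\in\mathbb F\setminus\{0\}$. Accept if all of the following hold:

1. $g$ passes one random additivity test in each argument.
2. $\tilde g(\lambda y,y')=\tilde g(y,\lambda y')$.
3. $\tilde g(\lambda a(0),a'(0))=\operatorname{Tr}(\lambda b)$.
4. $\tilde g(\lambda a(t),a'(t))=W(\xi_i+tu,\lambda)$, with the right side read from a uniform copy.

These are linear equations in at most $23$ symbols. An honest proof satisfies them when $x_i=b$.

*Soundness.* Let $x_i\ne b$ and $\varepsilon=10^{-5}$. First suppose that check 4 is given the true value of $W$. We show that the branch then rejects with probability at least $\varepsilon$, for each fixed $u$.

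If check 1 fails with probability less than $\varepsilon$, then $g$ is within $\delta=234\varepsilon$ of a bi-additive map $g^*$. Each self-corrected value agrees with $g^*$ except with probability $4\delta$.

The expression $g^*(\lambda y,y')-g^*(y,\lambda y')$ is additive in each of $\lambda,y,y'$. If it is not identically zero, it is nonzero with probability at least $1/8$. Check 2 then fails with probability at least $1/8-8\delta$.

Suppose it is identically zero. With $\mathbf e_j$ the standard basis, we have
$$g^*(y,y')=\sum_{j,j'}g^*(y_jy'_{j'}\mathbf e_j,\mathbf e_{j'}).$$
Every additive map $\mathbb F\to\mathbb F_p$ has the form $\lambda\mapsto\operatorname{Tr}(c\lambda)$. Hence $g^*(y,y')=\operatorname{Tr}(y^{\mathsf T}Q^*y')$ for some matrix $Q^*$. Put $\Psi(t)=a(t)^{\mathsf T}Q^*a'(t)$.

If $\Psi(0)\ne b$, check 3 fails with probability at least $1/2-4\delta$. If $\Psi(0)=b$, then $\Psi(t)$ and $\Phi(\xi_i+tu)$ are distinct polynomials of degree less than $\ell^2$. They differ on at least half of the nonzero $t$, so check 4 fails with probability at least $1/4-4\delta$. Each of these bounds exceeds $\varepsilon$.

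Finally, over the choice of $u$, the position read in the copies of $W$ is uniform. It is corrupted with probability at most $2\rho$. Taking $\rho=\varepsilon/4$ gives rejection probability at least $\varepsilon/2$. ∎

## 6. Proof length and test-selection information

In this section $M$ is uniform and $0\le\gamma<1$ is fixed.

**Theorem 6.1 (Exponential-length dichotomy).** *Let $\Gamma$ be a language as in Section 2.1.*

*(a) If $\Gamma$ has a majority polymorphism, then for all fixed $\rho,\sigma>0$, every $\Gamma$-verifier satisfies*
$$D_{\rm fib}=O(\log P),\qquad I(M;S)\ge K-O(\log P\cdot\log K).$$
*If $I(M;S)\le\gamma K$, then $P=2^{\Omega(K)}$. Length $2^{K+1}$ is attainable with $I(M;S)=0$ whenever $\sigma\le1-2\rho$.*

*(b) If $\Gamma$ has no majority polymorphism, then for some constants $\rho,\sigma>0$ there are $\Gamma$-verifiers with $I(M;S)=0$ and*
$$P\le\exp\exp O\big(\sqrt{\log K\log\log K}\big).$$
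*There are also $\Gamma$-verifiers with $P\le K$ and $H(M\mid S)=(\log K)^{\omega(1)}$.*

*Proof.* (a) A shattered fiber gives a $\Gamma$-code of dimension $D_{\rm fib}$. Theorem 3.3 and Lemma 2.1, with $k=2$, give $D_{\rm fib}=O(\log P)$. Now apply (2.3) and (2.4).

For the upper bound, use two symbols of $\Sigma$ to store $\langle u,m\rangle+c$ at position $(u,c)\in\mathbb F_2^K\times\mathbb F_2$. The branch $(i,b)$ checks $z_{(u,c)}=z_{(u+\mathbf e_i,c+b)}$ for uniform $(u,c)$. A wrong claim is rejected unless one of two uniformly distributed positions is corrupted.

(b) By Lemma 4.2, $\Gamma$ simulates $\mathrm{NAND}_3$ or some $\mathrm{LIN}_p$. In the first case, apply Lemmas 4.3 and 4.1 to Efremenko's code. In the second, apply Theorem 5.2. Either way we obtain $\Gamma$-codes of every dimension $d$ whose length obeys (2.5).

Taking $d=K$ gives the first assertion. For each fixed $c$, dimension $d=\lceil(\log K)^c\rceil$ gives length at most $K$ once $K$ is large. Revealing the other $K-d$ bits in $S$ gives the second assertion. ∎

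**Theorem 6.2 (Correspondence with smooth decoding).** *Let $\Gamma$ be a language. All alphabets and all parameters $\rho,\sigma,\eta$ below are constant.*

*(a) Suppose that the least arity of a near-unanimity polymorphism of $\Gamma$ is $k+1$. Every $\Gamma$-code is a $k$-query zero-error smooth code. Every such smooth code of length $N$ gives a $\Gamma$-code of the same dimension and length $\operatorname{poly}(N)$. For $k\ge3$, the condition $I(M;S)\le\gamma K$ forces $P\ge K^{k/(k-2)}/\operatorname{polylog}K$.*

*(b) If $\Gamma$ has a semilattice polymorphism and no near-unanimity polymorphism, the same two conversions hold with "constant-query" in place of "$k$-query".*

*(c) Every language on $\{0,1\}$ falls under (a), under (b), or under Theorem 5.2.*

*Proof.* Theorem 3.3 gives the first conversion in (a) and (b). Lemma 2.1 and (2.4) then give the length bound in (a).

For the second conversion, let $k\ge3$ and suppose that $\Gamma$ has no near-unanimity polymorphism of arity $k$. If $\Gamma$ simulates $\mathrm{NAND}_k$, use Lemmas 4.3 and 4.1. Otherwise Lemma 4.2 and Theorem 5.2 give length $\operatorname{poly}(d)$. This is $\operatorname{poly}(N)$, because a zero-error smooth code is injective. In case (b), this argument applies to every $k\ge3$. When $k=2$, Lemma 2.1 gives $d=O(\log N)$, so the code of length $2^{d+1}$ from Theorem 6.1(a) suffices.

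For (c), Post's classification [25] shows that an idempotent Boolean clone containing none of majority, $\wedge$, and $\vee$ consists of sums of an odd number of variables modulo $2$. These operations preserve $\mathrm{LIN}_2$, which is therefore pp-definable by (A1). ∎

**Corollary 6.3 (Unrestricted predicates).** *Consider verifiers satisfying (2.1)–(2.2) over a fixed alphabet of size $A$, with arbitrary branches that make at most $q$ possibly adaptive queries.*

*(a) If $q=1$, then $D_{\rm fib}=O(1)$ for all fixed $\rho,\sigma>0$. Thus $I(M;S)\le\gamma K$ is impossible for large $K$, at any proof length.*

*(b) If $A=q=2$, all the conclusions of Theorem 6.1(a) hold.*

*(c) If $q\ge2$ and $(A,q)\ne(2,2)$, then $P=\operatorname{poly}(K)$ is attainable with $I(M;S)=0$, for some constants $\rho,\sigma>0$.*

*Proof.* (a) The set $\mathcal X$ in the proof of Theorem 3.3 is now a product of subsets of $\Sigma$. It is closed under the minimum in any linear order on $\Sigma$, so Proposition 3.2 applies. A pattern outside $\mathcal X|_L$ has a single coordinate outside the corresponding factor. Choosing one uniform position of $L$ (none if $L$ is empty) gives a one-query zero-error smooth code. Apply Lemma 2.1.

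(b) Fix the coins of a branch. The resulting decision tree involves at most three positions, and each rejecting leaf forbids one pattern on at most two of them. The accepted set is a conjunction of clauses of width at most two. It is therefore closed under Boolean majority.

(c) Three queries can check the relations of $\mathrm{LIN}_2$ on two symbols of $\Sigma$. For $A\ge3$, the disequality relation together with the constants has only projections as polymorphisms [24]. By (A1), it pp-defines every nonempty relation and so simulates $\mathrm{LIN}_2$. Apply Theorem 5.2. ∎

Part (a) shows that the hypotheses of [23, Corollary 4.5] cannot be met for large $K$. Part (b) proves its conclusion in the case where verifiers exist and exponential length is optimal.

## 7. Boundary examples, limitations, and open directions

### 7.1 Two examples at the boundary

**Example 7.1 (Permutation tests).** Let $f(a,b,c)=b$ if $b=c$, and $f(a,b,c)=a$ otherwise. This majority operation preserves every unary relation and the graph of every permutation. Hence tests of the form $z_j=\tau(z_{j'})$, with $\tau$ a permutation, obey Theorem 6.1(a) over every fixed alphabet. By contrast, tests of the form $z_j\ne z_{j'}$ on three symbols, together with equality and constants, permit polynomial length.

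**Example 7.2 (Perfect completeness is needed).** Start with a polynomial-length $\mathrm{LIN}_2$-code. Each of its constraints is a conjunction of at most four clauses with three literals. Checking one of these at random loses at most a factor of four in $\sigma$.

Garey, Johnson, and Stockmeyer [14] replace such a clause by ten clauses of width at most two, using one auxiliary variable. The largest number that can be satisfied is seven if the original clause holds, and six otherwise. Use this gadget in the layout of Lemma 4.1. With probability $1/2$ check one of the ten clauses, and otherwise check one of the three equalities with a replica.

True claims are accepted with probability $17/20$. Within a constant radius, wrong claims are accepted with probability at most $17/20-\Omega(\sigma)$. Thus two binary queries permit polynomial length if one asks only for a constant gap between completeness and soundness.

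### 7.2 Regimes and limitations

The table summarizes the proof length needed when $I(M;S)\le\gamma K$.

| Property of the language | Binary example | Proof length |
|---|---|---|
| Majority polymorphism | 2-clauses | $2^{\Theta(K)}$ |
| Least near-unanimity arity $k+1\ge4$ | $\mathrm{NAND}_k$ and implications | That of $k$-query zero-error smooth codes of dimension $\Theta(K)$, up to a polynomial |
| Semilattice, no near-unanimity | Horn 3-clauses | That of constant-query zero-error smooth codes of dimension $\Theta(K)$, up to a polynomial |
| Simulates linear equations | $x+y=z$ | $K^{\Theta(1)}$ |

The middle two rows are equivalences: the optimal lengths of the smooth codes that appear there are unknown. The constants in Proposition 3.2 deteriorate rapidly as $A$, $q$, or $1/\sigma$ grows. In the last row we do not determine the degree of the polynomial.

### 7.3 Open directions

1. **The remaining bounded-width languages.** Over larger alphabets, some bounded-width languages have neither a near-unanimity nor a semilattice polymorphism. Theorem 6.1(b) covers them, and they can use any constant-query zero-error smooth code. We do not know whether they can do better.

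2. **The last logarithm.** For a majority language at polynomial proof length, and $\sigma\le\min\{1/2,1-2\rho\}$, the largest residual entropy lies between $\Omega(\log K)$ and $O(\log^2K)$. The gap comes from (2.3).

3. **Nearly perfect completeness.** Example 7.2 has a constant completeness error. It remains to determine how small this error must be, relative to $\sigma$, for the exponential bound to persist.
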